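# Timely Best Arm Identification from Delay Histograms Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average age of information delivered by an edge node depends on the correlation between successive service delays. It therefore seems that the freshest node can be found only by sending updates back to back. We show that this is false once the network is large enough. We use the restless bandit model of Zhou, Tan and Zhang, in which $K$ nodes are exponential tilts of one $n$-state Markov chain, and we treat both the chain and the tilts as unknown. Fix any $n\ge3$ distinct delays. If $K\ge n+3$, the stationary delay histograms of almost every instance determine all transition matrices up to time reversal, and hence all ages. If $K=n+2$, they leave finitely many candidates. If $K\le n+1$, they almost never determine any age, and on an open set of instances they do not determine the best node. Consequently, when a node may be probed only once every $d$ slots, the sample complexity is bounded in $d$ in the first regime and can be exponential in $d$ in the last.

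## I. Introduction

### A. Background and Motivations

Zhou, Tan and Zhang [1] ask how to find, with fixed confidence, the edge node with the smallest average age of information (AoI). Congestion at each node follows a restless Markov chain. All chains come from one base matrix by exponential tilting, with one load parameter per node.

Their objective differs from a mean reward in one term, the expected product of two successive delays. Two nodes with the same delay distribution can thus have different ages. For this reason, the algorithm of [1] stays at a node for whole regeneration cycles.

Such access is not always available. An operator may publish only a delay histogram for each node, or may limit how often a node is probed.

**Key Question.** *Can the age-optimal node be identified without ever observing two successive delays of the same node?*

If the base matrix were known, a node's mean delay would reveal its load and hence its age. The algorithm of [1] does not need the base matrix, and we do not assume it known either. A single histogram then says nothing about how fast congestion changes. However, nodes at different loads give different views of the same dynamics, and enough of these views turn out to determine it.

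### B. Contributions

- *Identifiability Threshold:* For almost every instance, the histograms leave only finitely many candidates exactly when $K\ge n+2$. With one more node, they determine every age (Theorem 1). This holds for every choice of distinct delays, including the equally spaced ones simulated in [1].
- *Upper Bound:* For $K\ge n+3$, an algorithm that stores only histograms needs $O(\log(1/\delta))$ probes on almost every instance, uniformly in the revisit gap $d$ (Theorem 2).
- *Lower Bound:* For $K\le n+1$, every algorithm needs $e^{\Omega(d)}\log(1/\delta)$ probes on an open set of instances (Theorem 3). Adding nodes that are worse than all existing ones can therefore make identification exponentially cheaper (Corollary 1).

## II. Related Work

### A. Age of Information and Restless Bandits

The average AoI was introduced in [2], and Markov service times were treated in [3]. Best arm identification with a mean objective was studied for rested tilted chains in [4] and for restless chains in [5], [6]. The age objective was added in [1]. The restless analyses in [1], [6] place an upper limit on the time between visits to an arm. *We impose a lower limit, which suppresses the direct evidence about the correlation term in the age.*

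### B. Recovering a Chain without Its Transitions

Loewy [7] showed that an irreducible matrix without rank-one cuts is determined by its principal minors, up to transposition and diagonal similarity. Chatterjee, Ghosh, Gurjar and Raj [8] settled the general case. The work closest to ours is by Pemmasani [9], who uses [8] to describe the chains that share the law of their occupation times. Other inverse results recover node weights on a known graph from one stationary law [10], or a chain with known support from observations at random times [11].

*Our data contain neither the minors nor the fluctuations of occupation times. They consist of finitely many stationary laws, at unknown positions along a single tilting direction.*

Two ingredients of our proof have precedents. Reconstructing entries through Schur complements is in the spirit of [12]. Using further generic experiments to eliminate false solutions is in the spirit of [13].

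## III. System Model

We write $[n]=\{1,\dots,n\}$, use $\circ$ for the entrywise product, and denote by $M[J]$ the principal submatrix of $M$ on $J$.

### A. Restless Edge Node Model

There are $n\ge3$ congestion states with known delays $0<f_1<\dots<f_n$. Let $F=\operatorname{diag}(f)$. For an entrywise positive matrix $M$, let $\rho_M(\theta)$ be the Perron root of $Me^{\theta F}$. Let $u,v$ be its positive left and right eigenvectors, with $u^\top v=1$. The chain at load $\theta$ and its stationary law are

$$
M_\theta(s,s')=\frac{M_{ss'}\,e^{\theta f_{s'}}v_{s'}}{\rho_M(\theta)\,v_s},\qquad \mu_M(\theta)=u\circ v. \tag{1}
$$

We call $\mu_M(\theta)$ the *histogram* and write $m_M(\theta)=f^\top\mu_M(\theta)$ for the mean delay.

Positive scaling and positive diagonal similarity of $M$ leave $M_\theta$ unchanged. Transposing $M$ reverses $M_\theta$ in time. Also, $(M_\theta)_{\theta'}=M_{\theta+\theta'}$.

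Let $\mathcal P$ be the set of positive stochastic matrices. The $K\ge2$ nodes run independent stationary chains $P_{\theta_1},\dots,P_{\theta_K}$, where $P\in\mathcal P$. Replacing $P$ by $P_{\theta_1}$, we may take $\theta_1=0$. An *instance* is then a point

$$
\xi=(P,\theta_2,\dots,\theta_K)\in\mathcal I_K=\mathcal P\times\mathbb R^{K-1}.
$$

"Almost every" refers to Lebesgue measure on this space, which has dimension $n^2-n+K-1$. Reversing all chains in time gives an instance $\xi^*$.

**Lemma 1.** *Let $M$ be positive.*

*(a) The vector $u\circ v$ associated with $Me^{\operatorname{diag}(x)}$ determines $x\in\mathbb R^n$ up to an additive constant.*

*(b) The function $m_M=\frac{d}{d\theta}\log\rho_M$ is an increasing analytic diffeomorphism from $\mathbb R$ onto $(f_1,f_n)$.*

*(c) As $\theta\to-\infty$, $\mu_M(\theta)_2\,e^{-\theta(f_2-f_1)}$ has a finite positive limit.*

*Proof.* The logarithm of the Perron root of $Me^{\operatorname{diag}(x)}$ has gradient $u\circ v$. Its Hessian is the asymptotic covariance of the occupation counts (see [14]). A function of the state has zero asymptotic variance only if it is a constant plus a coboundary. Every state has a self-loop, so such a function is constant. Strict convexity modulo constants gives (a) and $dm_M/d\theta>0$.

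For $z=(z_2,\dots,z_n)$ near $0$, the Perron root of $M\operatorname{diag}(1,z)$ extends analytically and equals

$$
M_{11}+\sum_{s\ge2}z_sM_{1s}M_{s1}/M_{11}+O(|z|^2).
$$

Taking $z_s=e^{\theta(f_s-f_1)}$ gives (c), and shows that $m_M\to f_1$ as $\theta\to-\infty$. The other endpoint is symmetric. ∎

### B. Time-Average Age

Let $Y_0,Y_1$ be successive delays of node $a$, and let $\mu_a$ be its histogram. Put $g(\mu)=\sum_s\mu_sf_s^2/\sum_s\mu_sf_s$. The zero-wait average age of [1] is

$$
\gamma_a=\frac{\mathbb E[\frac12Y_0^2+Y_0Y_1]}{\mathbb E[Y_0]}=\frac32\,g(\mu_a)-\frac{\mathbb E[(Y_1-Y_0)^2]}{2\,\mathbb E[Y_0]}. \tag{2}
$$

It is invariant under time reversal. It tends to $\frac32f_1$ as $\theta_a\to-\infty$ and to $\frac32f_n$ as $\theta_a\to\infty$. Hence $\gamma_a-\gamma_b$ is a nonzero analytic function for $a\ne b$, and almost every instance has a unique best node $a^*(\xi)$.

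### C. Problem Formulation

Every chain makes one step per slot. A *$d$-spaced policy* probes at most one node per slot and observes its current delay. Two probes of the same node must be at least $d$ slots apart. The cost $\tau$ is the number of probes made before the policy stops and names a node.

As in [1], a bound on mixing is known. For $0<\kappa<1/n$, let $\mathcal C_\kappa$ consist of the instances in which all entries of all $P_{\theta_a}$ are at least $\kappa$. This class is compact, because (1) gives

$$
e^{\theta_a(f_2-f_1)}=\frac{P_{\theta_a}(2,2)\,P(1,1)}{P_{\theta_a}(1,1)\,P(2,2)}\in[\kappa^2,\kappa^{-2}].
$$

A policy is *$\delta$-PAC* if, on every instance of $\mathcal C_\kappa$ with a unique best node, it stops almost surely and errs with probability at most $\delta$.

## IV. Best Arm Identification from Histograms

### A. The Threshold

Define the analytic map $H(\xi)=(\mu_1,\dots,\mu_K)$, with values in a product of open simplices. The *fiber* of $\xi$ is the set of all instances with the same histograms. It always contains $\xi$ and $\xi^*$.

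**Theorem 1 (Threshold).** *Fix any $n\ge3$ and any $0<f_1<\dots<f_n$.*

*(a) If $K\ge n+3$, the fiber of almost every $\xi$ is $\{\xi,\xi^*\}$. In particular, its histograms determine every age.*

*(b) If $K=n+2$, the fiber of almost every $\xi$ is finite.*

*(c) If $2\le K\le n+1$, then for almost every $\xi$, each $\gamma_a$ takes a whole interval of values on the fiber of $\xi$. Moreover, every instance in some nonempty open set has a unique best node and shares its fiber with an instance whose unique best node is different.*

The proof uses two propositions. By Lemma 1(b), the histograms of a family can be indexed by their mean instead of their unobserved load. This gives the analytic *histogram curve*

$$
h_M(m)=\mu_M\big(m_M^{-1}(m)\big),\qquad f_1<m<f_n .
$$

**Proposition 1.** *There is an open set $\mathcal P_0\subset\mathcal P$, with null complement, that has the following property. If $P,\tilde P\in\mathcal P_0$ and $h_P=h_{\tilde P}$, then the family $\{\tilde P_\theta\}_{\theta\in\mathbb R}$ equals either $\{P_\theta\}_{\theta\in\mathbb R}$ or its time reversal.*

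*Proof.* See Appendix A. ∎

**Proposition 2.** *For $2\le K\le n+1$, there is an instance $\xi^0$ with $\gamma_1=\gamma_2$ and $\gamma_a>\gamma_1$ for all $a\ge3$, at which $(H,\gamma_1-\gamma_2)$ and every $(H,\gamma_a)$ have surjective differentials.*

*Proof.* See Appendix B. ∎

The construction shows what small networks hide. One can change the speed of the congestion process while keeping all $n+1$ histograms fixed.

### B. Proof of Theorem 1

An analytic map on a connected domain attains its maximal rank almost everywhere. We use this repeatedly.

*Part (c).* By Proposition 2, every $(H,\gamma_a)$ is a submersion almost everywhere. This gives the first claim.

Next, take a coordinate box centered at $\xi^0$ whose coordinates include $H$ and $\gamma_1-\gamma_2$. Make it so small that nodes 1 and 2 beat all other nodes throughout. Changing the sign of the coordinate $\gamma_1-\gamma_2$ preserves $H$. It also changes the best node wherever that coordinate is nonzero.

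*Part (b).* A member of a tilted family is determined by its mean. Proposition 1 therefore gives

$$
P,\tilde P\in\mathcal P_0,\quad h_P=h_{\tilde P},\quad H(\xi)=H(\tilde\xi)\quad\Longrightarrow\quad\tilde\xi\in\{\xi,\xi^*\}. \tag{3}
$$

We first show that $H$ is an immersion somewhere on $\mathcal I_{n+2}$. On $\mathcal I_{n+1}$, the domain has dimension $n^2$ and the target has dimension $n^2-1$. By Proposition 2, $H$ is a submersion almost everywhere there. Choose a regular arc $\xi(r)$ in one fiber, along which $H$ is a submersion and $P(r)\in\mathcal P_0$.

Add a node, using its mean $m$ as the new coordinate. Suppose that $H$ is nowhere an immersion on $\mathcal I_{n+2}$. A nonzero kernel vector at $(\xi(r),m)$ has no $m$-component, since $H$ determines $m$. It is therefore a multiple of $d\xi(r)/dr$. Thus $\partial_rh_{P(r)}(m)=0$ for all $r$ and $m$. By (3), the arc has at most two points, a contradiction.

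Let $Z\subset\mathcal I_{n+2}$ be the set where $H$ is not an immersion or $P\notin\mathcal P_0$. We have shown that $Z$ is null. Since $H$ is locally Lipschitz, $H(Z)$ has zero Hausdorff measure in dimension $\dim\mathcal I_{n+2}$. Outside $Z$, the map $H$ is locally bi-Lipschitz onto its image. Hence $H^{-1}(H(Z))$ is null.

The fiber of almost every $\xi$ thus avoids $Z$ entirely, and so is discrete. It is also definable in the real exponential field. By Wilkie's theorem [15], such sets have finitely many connected components. The fiber is therefore finite.

*Part (a).* Fix $\xi\in\mathcal I_{n+2}$ whose fiber is finite and avoids $Z$. By (3), each member $\tilde\xi\notin\{\xi,\xi^*\}$ has $h_{\tilde P}\ne h_P$. These two analytic curves agree at only countably many means.

Hence, for all but countably many $\theta_{n+3}$, the histogram of node $n+3$ excludes every such $\tilde\xi$. The base matrix is then $P$ or its reversal, and all remaining loads are determined by their means.

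The exceptional set in $\mathcal I_K$ is measurable, being the projection of a locally closed set of pairs $(\xi,\tilde\xi)$. By Fubini's theorem it is null. ∎

**Remark 1.** The paired instances in (c) have equal mean delays, and hence the same ordering of loads. They order $\gamma_1$ and $\gamma_2$ oppositely. In one of them, the more heavily loaded node is strictly fresher. Thus the monotonicity of age in load, used informally in the numerical section of [1], fails for some base matrices whenever $n\ge3$.

## V. Histogram-Only BAI Algorithm

Define the confidence radius

$$
r_j=\frac{2}{n\kappa}\sqrt{\frac{\log(4nKj^2/\delta)}{j}} .
$$

**Algorithm 1.** Start a new round every $\max(d,K)$ slots. In round $j=1,2,\dots$:

1. Probe nodes $1,\dots,K$ in order, and update their empirical histograms $\hat H_j$.
2. Form the set $V_j=\{\tilde\xi\in\mathcal C_\kappa:\|H(\tilde\xi)-\hat H_j\|_\infty\le r_j\}$.
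3. If $V_j$ is nonempty and all its members have the same unique best node, stop and return that node.

The algorithm is $d$-spaced and never uses the order of its observations. We make no claim about the computational cost of Step 3.

## VI. Upper Bound on the Sample Complexity

For $\xi\in\mathcal C_\kappa$ with a unique best node, define the *histogram gap*

$$
\Lambda(\xi)=\min\big\{\|H(\xi)-H(\tilde\xi)\|_\infty:\ \tilde\xi\in\mathcal C_\kappa,\ a^*(\xi)\text{ is not the unique best node of }\tilde\xi\big\}.
$$

The minimum is over a nonempty compact set, and it does not involve $d$.

**Theorem 2 (Sample Complexity).** *For every $K$ and $d$, Algorithm 1 returns a wrong node with probability at most $\delta$ on every instance of $\mathcal C_\kappa$. If $K\ge n+3$, then almost every $\xi\in\mathcal C_\kappa$ has $\Lambda(\xi)>0$ and*

$$
\limsup_{\delta\to0}\ \sup_{d\ge1}\ \frac{\mathbb E_\xi[\tau]}{\log(1/\delta)}\le\frac{16K}{n^2\kappa^2\Lambda(\xi)^2}.
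$$

*Proof.* The probes $X_1,X_2,\dots$ of node $a$ form a Markov chain whose kernel $T$ has all entries at least $\kappa$. So $T$ contracts the oscillation of functions by the factor $1-n\kappa$. For a state $s$, the function

$$
\varphi=\sum_{i\ge0}\big(T^i\mathbf 1_s-\mu_a(s)\big)
$$

therefore has oscillation at most $B=1/(n\kappa)$. Moreover,

$$
\sum_{i=1}^j\big(\mathbf 1_s(X_i)-\mu_a(s)\big)=\sum_{i=1}^j\big(\varphi(X_{i+1})-T\varphi(X_i)\big)+\varphi(X_1)-\varphi(X_{j+1}).
$$

By the Azuma–Hoeffding inequality, the martingale on the right exceeds $B\sqrt{jx/2}$ in absolute value with probability at most $2e^{-x}$. Take $x=\log(4nKj^2/\delta)\ge1$ and apply a union bound over $a$ and $s$. This gives

$$
\mathbb P_\xi(\xi\notin V_j)\le\frac{\delta}{2j^2}. \tag{4}
$$

A wrong answer requires $\xi\notin V_j$ for some $j$, which has probability less than $\delta$.

For $K\ge n+3$, Theorem 1(a) and compactness give $\Lambda(\xi)>0$ almost everywhere. Let $j_0$ be the least integer such that $2r_j<\Lambda(\xi)$ for all $j\ge j_0$. If $j\ge j_0$ and $\xi\in V_j$, every member of $V_j$ has unique best node $a^*(\xi)$, so the algorithm stops by round $j$. By (4), $\mathbb E_\xi[\tau]\le K(j_0+1)$. Finally, $j_0\sim16B^2\Lambda(\xi)^{-2}\log(1/\delta)$ as $\delta\to0$. ∎

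**Remark 2.** Algorithm 1 meets the error requirement of a $\delta$-PAC policy everywhere, but it need not stop on the null set where $\Lambda(\xi)=0$. To keep the comparison fair, the lower bound below assumes only the error requirement.

## VII. Lower Bound

### A. Information-Theoretic Lower Bound

**Theorem 3 (Lower Bound).** *Let $2\le K\le n+1$. There are a nonempty open set $U\subset\mathcal I_K$ and $\kappa_0>0$ such that the following holds for all $\kappa\le\kappa_0$, $d\ge1$ and $\delta<1/2$. Every $d$-spaced policy that returns a wrong node with probability at most $\delta$ on $\mathcal C_\kappa$ satisfies*

$$
\mathbb E_\xi[\tau]\ge\frac{\kappa}{16}\,(1-n\kappa)^{-2d}\ \mathrm{KL}(\delta\,\|\,1-\delta),\qquad\xi\in U.
$$

*Here $\mathrm{KL}(\delta\|1-\delta)\sim\log(1/\delta)$ is the Bernoulli divergence.*

*Proof.* Take the box in the proof of Theorem 1(c) to be relatively compact, so that it lies in some $\mathcal C_{\kappa_0}$. Let $U$ be its half where $\gamma_1<\gamma_2$. For $\xi\in U$, let $\tilde\xi$ be the reflected instance. We may assume $\mathbb E_\xi[\tau]<\infty$.

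The first probe of each node has the same law under both instances. Given the past, a later probe of node $a$ has law $P_{\theta_a}^\ell(s,\cdot)$ or $\tilde P_{\tilde\theta_a}^\ell(s,\cdot)$, for some $s$ and some $\ell\ge d$. Both laws are within $2(1-n\kappa)^d$ of $\mu_a$ in $\ell_1$, and their entries are at least $\kappa$. Bounding relative entropy by the $\chi^2$ divergence, each probe contributes at most $16(1-n\kappa)^{2d}/\kappa$.

The policy stops and returns node 1 with probability at least $1-\delta$ under $\xi$, and at most $\delta$ under $\tilde\xi$. The chain rule and data processing, as in [16], give

$$
\frac{16}{\kappa}(1-n\kappa)^{2d}\,\mathbb E_\xi[\tau]\ge\mathrm{KL}(\delta\,\|\,1-\delta).\qquad∎
$$

**Corollary 1 (Worse Nodes Help).** *Almost every $\xi\in U$ can be extended to $n+3$ nodes so that every added node is worse than every original node and, for small $\kappa$, the cost of Algorithm 1 is bounded in $d$.*

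*Proof.* By (2), all original ages are below $\frac32f_n$, while the age of an added node tends to $\frac32f_n$ as its load grows. By Fubini's theorem, Theorem 2 applies for almost every $\xi\in U$ and almost every choice of sufficiently large added loads. ∎

### B. Case Study

For $n\ge4$, the words "almost every" cannot be removed from Theorem 1(a), however large $K$ is. Split the states into two groups of size at least two, and take positive matrices

$$
M=\begin{pmatrix}A&pq^\top\\ yz^\top&B\end{pmatrix},\qquad \tilde M=\begin{pmatrix}A&py^\top\\ qz^\top&B^\top\end{pmatrix}.
$$

This is Ahmadieh's cut-transpose operation, which preserves all principal minors (see [8]). The two matrices thus have the same Perron root $\rho$ under every diagonal scaling. Hence they have the same histogram at every load.

The stationary probability of the transition $s\to s'$ is $\partial\log\rho/\partial\log M_{ss'}$. Differentiating in the entries of $A$ and $B$ shows that transitions within groups contribute equally to $\mathbb E[Y_0Y_1]$ in the two chains.

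Put $\bar p=\sum_sf_s\,\partial\log\rho/\partial\log p_s$, and define $\bar q,\bar y,\bar z$ likewise. Let $\phi$ be the stationary probability of crossing between the groups in a given direction. Since the crossing blocks have rank one, the two values of $\mathbb E[Y_0Y_1]$ differ by

$$
\frac{\bar p\bar q+\bar y\bar z-\bar p\bar y-\bar q\bar z}{\phi}=\frac{(\bar p-\bar z)(\bar q-\bar y)}{\phi}.
$$

At any fixed load, this is nonzero when $p,q,y,z$ are close to the indicators of four different states. The ages then differ.

## VIII. Conclusion

In the model of [1], a large enough network reveals its dynamics through delay histograms alone. For almost every instance, only the direction of time stays hidden, and the average age does not depend on it.

Three questions remain open. For $K=n+2$ we prove finiteness, but do not decide whether the best node is determined. We give no explicit lower bound on $\Lambda(\xi)$, which may be very small. Finally, structured subfamilies such as reversible base matrices are null sets here, and may have different thresholds.

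## Appendix A: Proof of Proposition 1

We work with positive matrices $M,\tilde M$ that need not be stochastic. *Generic* means outside a closed null set, and we impose finitely many such conditions. Every positive matrix is uniquely of the form $cV^{-1}PV$, with $c>0$, $P\in\mathcal P$, and $V$ positive diagonal with $V_{11}=1$. The matrices $P$ arising from generic $M$ thus form an open set $\mathcal P_0$ with null complement.

### A. Two Genericity Lemmas

Let $\pi_1,\dots,\pi_n$ be distinct integers and $\Pi=\operatorname{diag}(\pi_s)$. For nonzero complex $w,x$, put $N=M\operatorname{diag}(w^{\pi_s})/x$. Define

$$
C_M=\{(w,x)\in(\mathbb C^*)^2:\det(I-N)=0\}.
$$

**Lemma 2.** *For generic $M$, the following hold at every point of $C_M$.*

*(i) The matrix $I-N$ has rank $n-1$, and its left and right null vectors $u,v$ are such that $u\circ v$ has at most one zero entry.*

*(ii) The curve is smooth, with a local coordinate $\zeta$ in which $dw/w=(u^\top v)\,d\zeta$.*

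*(iii) The map $[u\circ v]:C_M\to\mathbb P^{n-1}$ is an immersion.*

*Proof.* We show that any failure forces $N$ into a fixed constructible set of codimension at least 3 in $\mathbb C^{n\times n}$. Since $(w,x)$ supplies two parameters, the failing $M$ then lie in a proper algebraic subset.

Put $L=I-N$. Matrices of rank at most $n-2$ have codimension 4. Those of rank $n-1$ have codimension 1. They are parametrized by $([u],[v])\in\mathbb P^{n-1}\times\mathbb P^{n-1}$ together with the isomorphism $G:u^\perp\to\mathbb C^n/\mathbb Cv$ inverse to $L$. Set

$$
\alpha=u^\top v,\quad \beta=u^\top\Pi v,\quad D=\alpha\Pi-\beta I,\quad T=\{s:D_{ss}u_sv_s\ne0\}.
$$

The bilinear form $D_{ss}=\sum_t(\pi_s-\pi_t)u_tv_t$ has rank $n-1\ge2$. So the $3n$ forms $u_s,v_s,D_{ss}$ are irreducible and pairwise nonproportional. Hence $|T|\le n-2$ has codimension at least 2 among the pairs $([u],[v])$, and we discard this case.

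Now (i) holds and $(\alpha,\beta)\ne0$. The differential of $\det(I-N)$ is a nonzero multiple of $\beta\,dw/w-\alpha\,dx/x$. So the curve is smooth. Choosing $u,v$ holomorphically, we obtain a coordinate with $dw/w=\alpha\,d\zeta$ and $dx/x=\beta\,d\zeta$. This proves (ii).

Let a dot denote $d/d\zeta$, so that $\dot N=ND$. Differentiating $Nv=v$ and $u^\top N=u^\top$ gives $L(\dot v+Dv)=Dv$ and $L^\top\dot u=Du$. Therefore

$$
\frac{d}{d\zeta}(u\circ v)\equiv u\circ GDv+v\circ G^\top Du-D(u\circ v)\pmod{u\circ v}. \tag{5}
$$

For fixed $u,v$, the right side is affine in $G$, and $G$ ranges over an open set of linear maps. On the map induced by a diagonal matrix $\operatorname{diag}(y)$, the linear part equals $2y\circ D(u\circ v)$. Its rank modulo $u\circ v$ is thus at least $|T|-1$.

If $|T|=n$, the vanishing of (5) imposes at least $n-1\ge2$ conditions on $G$. If $|T|=n-1$, there is one condition on $([u],[v])$ and at least $n-2\ge1$ on $G$. In both cases the total codimension is at least 3, which proves (iii). ∎

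Let $\mathcal R$ be the ring of finite complex combinations of the functions $e^{\lambda\theta}$, with $\lambda$ in the additive group generated by $f_1,\dots,f_n$. It is a Laurent polynomial ring in finitely many variables.

**Lemma 3.** *For generic $M$, the polynomial $\chi_M(x)=\det(xI-Me^{\theta F})$ is irreducible over the fraction field of $\mathcal R$.*

*Proof.* By Gauss's lemma, a reducible $\chi_M$ is a product of two nonconstant monic polynomials over $\mathcal R$. Highest and lowest degrees in each Laurent variable add under multiplication, and each monic factor has a term of degree zero in that variable. The factors therefore use a fixed finite set of monomials. By Chevalley's theorem, the reducible $M$ form a constructible set. It suffices to show that this set misses a nonempty open subset of $\mathbb C^{n\times n}$.

Let $M^0$ be the adjacency matrix of a directed $n$-cycle with a loop added at state 1. Substituting $x=ye^{\theta f_1}$, the equation $\chi_{M^0}=0$ becomes

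$$
y^{n-1}(y-1)=e^{c\theta},\qquad c=\sum_s(f_s-f_1)>0.
$$

Its complex solutions $(y,\theta)$ form a covering of $\mathbb C\setminus\{0,1\}$. This covering is connected, because a loop around $y=1$ shifts $c\theta$ by $2\pi i$. It stays connected when we delete the discrete set lying over values of $\theta$ with multiple roots.

Hence finitely many loops in the $\theta$-plane, all avoiding multiple roots, permute the $n$ roots transitively. The same loops do so for every $M$ near $M^0$. This rules out a factorization with entire coefficients. ∎

From now on, $M$ and $\tilde M$ are generic, all their principal minors are nonzero, and $h_M=h_{\tilde M}$.

### B. Recovering the Loads

Define $\psi(\theta)=m_{\tilde M}^{-1}(m_M(\theta))$, so that $\mu_M(\theta)=\mu_{\tilde M}(\psi(\theta))$. By Lemma 1(c), $\psi(\theta)-\theta$ converges as $\theta\to-\infty$. We show that $\psi$ is affine, which then gives $\psi(\theta)=\theta+\theta_0$.

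Let $\sigma_1,\dots,\sigma_k$ be a $\mathbb Z$-basis of the group generated by the numbers $f_s-f_1$. Put $w_i=e^{\sigma_i\theta}$ and $\tilde w_i=e^{\sigma_i\psi(\theta)}$. Each $e^{\theta(f_s-f_1)}$ is a Laurent monomial in $w$, and these monomials determine $w$.

Regard $w,\tilde w$ for a moment as free positive vectors. Equality of the two resulting histograms defines a semialgebraic set. By Lemma 1(a), this set projects injectively to $w$. So it has dimension at most $k$, as does its Zariski closure. Consequently, as functions of $\theta$,

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(w,\tilde w)\le k. \tag{6}
$$

*Case $k\ge2$.* We use Ax's theorem [17]: if no nontrivial rational combination of one-variable holomorphic germs $y_1,\dots,y_r$ is constant, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+1.
$$

Consider the $2k$ germs $\sigma_i\theta$ and $\sigma_i\psi$. By (6), the corresponding transcendence degree is at most $k+2<2k+1$. So some nontrivial rational combination of them is constant. Since the $\sigma_i$ are rationally independent, $\psi$ is affine.

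*Case $k=1$.* Here $f_s-f_1=\pi_s\sigma_1$ with distinct integers $\pi_s$. Let $x$ and $\tilde x$ be the Perron roots of $M\operatorname{diag}(w^{\pi_s})$ and $\tilde M\operatorname{diag}(\tilde w^{\pi_s})$. By (6), $\mathbb C(w,x,\tilde w,\tilde x)$ is the function field of a compact Riemann surface $X$.

The common histogram $\mu$ is meromorphic on $X$, because its entries are the diagonal cofactors of $I-N$ divided by their sum. We claim that $\mu$ alone determines the order of the differential $dw/w$ at every $p\in X$.

Suppose first that $w(p)\in\{0,\infty\}$, so that $dw/w$ has a simple pole. The functions $z_s=w^{\pi_s}/x$ have distinct orders $o_s$ at $p$, and

$$
0=\det(I-N)=\sum_{J\subseteq[n]}(-1)^{|J|}\det M[J]\prod_{s\in J}z_s.
$$

The least order in this sum must occur at least twice. So exactly one index $i$ has $o_i=0$. The terms of least order are $J_0=\{s:o_s<0\}$ and $J_0\cup\{i\}$, and their leading coefficients cancel.

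The $s$th diagonal cofactor is the part of the sum with $s\notin J$. It contains exactly one of these two terms if $s=i$, and both or neither otherwise. Hence $[\mu](p)$ is a coordinate point of $\mathbb P^{n-1}$.

Suppose next that $w(p)\in\mathbb C^*$. Then $x(p)\in\mathbb C^*$, because $\det M\ne0$. By Lemma 2(i) and $n\ge3$, the point $[\mu](p)$ is not a coordinate point.

Let $e$ be the local degree of $(w,x):X\to C_M$ at $p$. By Lemma 2(iii), the derivative of $[\mu]$ vanishes to order exactly $e-1$. Since $\mu=(u\circ v)/(u^\top v)$, the largest pole order among the entries of $\mu$ is $\operatorname{ord}_p(u^\top v)$. Lemma 2(ii) now gives

$$
\operatorname{ord}_p(dw/w)=(e-1)+\operatorname{ord}_p(u^\top v),
$$

and both summands are determined by $\mu$. This proves the claim.

The same argument applies to $d\tilde w/\tilde w$. The ratio of the two differentials is $d\psi/d\theta$. It has no zeros or poles on $X$, so it is constant.

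### C. Recovering Principal Minors

From here on, only the genericity of $M$ is used. Replace $\tilde M$ by $\tilde Me^{\theta_0F}$, so that the histograms agree at equal loads. By Lemma 1(b), we can rescale $\tilde M$ to get $\rho_{\tilde M}=\rho_M$. Lemma 3 then gives $\chi_{\tilde M}=\chi_M$.

Let $\chi_{M,s}$ be the $s$th diagonal cofactor of $xI-Me^{\theta F}$. Since $\mu_s=\chi_{M,s}(\rho_M)/\partial_x\chi_M(\rho_M)$, the polynomial $\chi_{M,s}-\chi_{\tilde M,s}$ vanishes at $\rho_M$. Its degree is less than $n$, so it is zero by Lemma 3. Thus the two matrices give the same polynomial

$$
\chi_M-x\chi_{M,s}=\sum_{J\ni s}(-1)^{|J|}\det M[J]\ x^{n-|J|}\exp\Big(\theta\sum_{t\in J}f_t\Big).
$$

It follows that $\det M[J]=\det\tilde M[J]$ whenever no other set containing $s$ has the same size and total delay as $J$. This covers all sets with $|J|\le2$. It also covers

$$
J=[j-1]\cup\{j,s\}\quad\text{and}\quad J=[j-2]\cup\{j,s\},\qquad 2\le j<s\le n. \tag{7}
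$$

Indeed, among sets of their own size containing $s$, these uniquely attain the smallest and the second smallest total delay, respectively.

### D. Recovering the Matrix

The minors of sizes one and two show that the diagonal entries and all products $M_{st}M_{ts}$ agree. Apply positive diagonal similarities so that, in each matrix, the first row equals the first column. These rows then agree too.

For $j\in\{2,3\}$ and $s>j$, the minor on $\{1,j,s\}$ is among those in (7), and it determines $M_{js}+M_{sj}$. Hence $(\tilde M_{js},\tilde M_{sj})$ equals $(M_{js},M_{sj})$ or its swap. After transposing $\tilde M$ if necessary, $\tilde M$ and $M$ agree on the first three states.

Fix $s\ge4$, and let $S$ be the Schur complement of $M_{11}$ in $M$. The subtracted term is symmetric, so a swap in $M$ produces the same swap in $S$. Write

$$
(a,a')=(S_{23},S_{32}),\quad(b,b')=(S_{3s},S_{s3}),\quad(c,c')=(S_{s2},S_{2s}).
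$$

The only part of $\det S[\{2,3,s\}]$ affected by swaps is $abc+a'b'c'$. Swapping the $b$-pair, the $c$-pair, or both decreases it by

$$
(b-b')(ac-a'c'),\qquad(c-c')(ab-a'b'),\qquad(a-a')(bc-b'c'),
$$

respectively. All three are nonzero for generic $M$. The minors on $\{1,2,3,s\}$ agree, so no swap occurs. Thus the first three rows and columns agree.

Suppose now that the first $j-1$ rows and columns agree, where $j\ge4$. Fix $s>j$ and put $(y,z)=(\tilde M_{js},\tilde M_{sj})$. For $J\in\{[j-1],[j-2]\}$, the numbers

$$
a_J=M_{j,J}\,M[J]^{-1}M_{J,s},\qquad b_J=M_{s,J}\,M[J]^{-1}M_{J,j}
$$

are the same for both matrices. By the Schur formula, the minor on $J\cup\{j,s\}$ determines $(y-a_J)(z-b_J)$. Since $yz$ is known, it determines $b_Jy+a_Jz$.

These two linear equations are independent for generic $M$. Indeed, $b_{[j-2]}$ is not identically zero, and $a_{[j-1]}$ is the only one of the four coefficients that depends on $M_{j-1,s}$. Their independence is also unaffected by diagonal similarity. Hence $(y,z)=(M_{js},M_{sj})$.

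By induction, $\tilde M=M$ after a shift of load, a scaling, diagonal similarities and possibly a transposition. This proves the proposition. ∎

## Appendix B: Proof of Proposition 2

It suffices to treat $K=n+1$, since deleting nodes other than 1 and 2 preserves the conclusions. We build the instance in continuous time, one state at a time, and then discretize.

### A. Continuous-Time Systems

A *system* consists of $k$ states with distinct delays, a $k\times k$ matrix $Q$ with positive off-diagonal entries, and $k+1$ distinct loads $t_a$. The diagonal of $Q$ is unrestricted.

Let $\lambda(t)$ be the eigenvalue of $Q+tF$ with largest real part. It is real and simple. At $t=t_a$, let $u_a,v_a$ be its positive left and right eigenvectors, with $u_a^\top v_a=1$. Put

$$
\nu_a=u_a\circ v_a,\qquad \mathcal E_a=\frac{\sum_{s,s'}u_a(s)\,Q_{ss'}\,v_a(s')\,(f_s-f_{s'})^2}{2f^\top\nu_a}>0.
$$

Note that $\lambda'(t_a)=f^\top\nu_a$. We construct a system on all $n$ states with these properties:

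- **G1:** The map $(Q,t)\mapsto(\nu_a)_a$ is a submersion at the system.
- **G2:** The vectors $u_a$ span $\mathbb R^k$.
- **G3:** $g(\nu_1)=g(\nu_2)<g(\nu_a)$ for $a\ge3$, $\ \partial g(\nu_1)/\partial t_1>0$, and $\mathcal E_1>\mathcal E_2$.

### B. Adding One State and One Node

Take a system satisfying G1 and G2, and a new delay $f_*$. Put $\ell(t)=\lambda(t)-tf_*$ and $\ell_a=\ell(t_a)$. We add a load $t_*$ and replace $Q$ by

$$
\begin{pmatrix}Q&\eta b\\ \eta c^\top&q\end{pmatrix}.
$$

Call $(b,c,q,t_*)$ *admissible* if $b,c$ are positive vectors and $\ell(t_*)<q<\min_a\ell_a$.

**Lemma 4.** *Suppose that the $\ell_a$ are distinct and that an admissible choice exists. Then, for some admissible choice, the extended system satisfies G1 and G2 for all small $\eta>0$, uniformly over small changes in the old parameters. As $\eta\to0$, the old nodes keep their values of $g$ and $\mathcal E$ in the limit, while the new node has $g\to f_*$ and $\mathcal E\to0$.*

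*Proof.* At $\eta=0$, admissibility makes the top eigenvalue simple for every node. It belongs to the old block for old nodes, and to the new state for the new node. All quantities are therefore analytic near $\eta=0$. The left eigenvectors tend to $(u_a,0)$ and $(0,1)$, and similarly on the right. This gives G2 and the stated limits.

Put $R=\big((q+t_*f_*)I-Q-t_*F\big)^{-1}$. First-order perturbation of the eigenvectors shows that, up to $O(\eta^3)$, the mass of old node $a$ on the new state and the mass of the new node on old state $s$ are

$$
\eta^2\,\frac{(u_a^\top b)(c^\top v_a)}{(\ell_a-q)^2}\qquad\text{and}\qquad\eta^2\,(Rb)_s(R^\top c)_s. \tag{8}
$$

As coordinates for the histograms, use these $2k+1$ masses divided by $\eta^2$, together with $k-1$ old masses for each old node. The resulting map is analytic at $\eta=0$, and its Jacobian there is block triangular. The old block is surjective by G1.

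It remains to show that the $2k+1$ coefficients in (8) have full rank as functions of $(b,c,q,t_*)$ at some admissible point. They are rational functions and the admissible set is open. So it suffices to find any point of full rank, admissible or not.

Take logarithms of the absolute values of the coefficients. Let $\beta_s,\beta'_s,\sigma,\dot q$ denote variations of $\log b_s,\log c_s,-\log t_*,q$. As $t_*\to\infty$, the matrix $t_*R$ is analytic in $1/t_*$ and tends to the diagonal matrix $(f_*I-F)^{-1}$. The two blocks of the differential tend to

$$
\Big(p_a^\top\beta+p_a'^\top\beta'+\frac{2\dot q}{\ell_a-q}\Big)_{a}\qquad\text{and}\qquad\big(\beta_s+\beta'_s+2\sigma\big)_s,
$$

where $p_a=(u_a\circ b)/(u_a^\top b)$ and $p'_a=(v_a\circ c)/(v_a^\top c)$.

The second block is surjective. Let $c$ tend to the first coordinate vector, so that $p_a'^\top\beta'\to\beta'_1$. For any $\beta$, choose $2\sigma=-\beta_1$ and $\beta'_s=\beta_1-\beta_s$. The second block then vanishes, and the first becomes

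$$
\Big(p_a^\top\beta+\frac{2\dot q}{\ell_a-q}\Big)_a .
$$

By G2, the vectors $(p_a^\top\beta)_a$ fill a hyperplane of $\mathbb R^{k+1}$ that does not depend on $q$. Since the $\ell_a$ are distinct, the vectors $(1/(\ell_a-q))_a$ span $\mathbb R^{k+1}$ as $q$ varies. One of them lies outside the hyperplane.

For that $q$, the limiting differential is surjective. So is the actual differential, for positive $c$ near the first coordinate vector and large $t_*$. ∎

### C. The Construction

Start with two states, with delays $f_1$ and $f_3$, and with $Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. At load $t$, the mass on delay $f_3$ is

$$
\frac12+\frac{t(f_3-f_1)}{2\sqrt{4+t^2(f_3-f_1)^2}}.
$$

Both the mean and $g$ therefore increase from $f_1$ to $f_3$ with positive derivative. Also, $g$ always exceeds the mean. Any three distinct loads satisfy G1 and G2.

Let $t_0$ be the load with mean $f_2$, and let $t_1<t_0$ be the load with $g=f_2$. Take $f_*=f_2$, so that $\ell$ has its unique minimum at $t_0$. Choose $t_3,t_4>t_0$ with $\ell_1,\ell_3,\ell_4$ distinct. Then $g(\nu_3),g(\nu_4)>f_2$, and $t_*=t_0$ is admissible for a suitable $q$.

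Apply Lemma 4 and call the new node 2. In the limit $\eta=0$, we have $g(\nu_1)=g(\nu_2)=f_2$ and $\mathcal E_1>0=\mathcal E_2$. For small $\eta>0$, the implicit function theorem restores the equality $g(\nu_1)=g(\nu_2)$ by a small change of $t_1$. This gives a three-state system satisfying G1–G3.

Now add $f_4,\dots,f_n$ in order. Each new delay $f_*$ exceeds all earlier ones, so $\ell$ decreases strictly to $-\infty$. The $\ell_a$ are thus distinct, and admissible choices exist. The new node has $g$ close to $f_*$, which exceeds $g(\nu_1)$. Lemma 4 and another small change of $t_1$ preserve G1–G3.

### D. Return to Discrete Time

Set $M=I+\varepsilon Q$ and $\theta_a=\varepsilon t_a$. The matrix $M$ is positive for small $\varepsilon>0$. The matrix $(Me^{\theta_aF}-I)/\varepsilon$ is analytic at $\varepsilon=0$, where it equals $Q+t_aF$.

The histograms and ages therefore extend analytically in $(Q,t,\varepsilon)$ to $\varepsilon=0$, with $\mu_a=\nu_a$ there. By (1) and (2),

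$$
\gamma_a-\tfrac32\,g(\mu_a)=-\varepsilon\,\mathcal E_a+O(\varepsilon^2). \tag{9}
$$

At $\varepsilon=0$, the differential of (9) is $-\mathcal E_a\,d\varepsilon$, while $H$ is a submersion in the variables $(Q,t)$ by G1. Since $\mathcal E_a>0$ and $\mathcal E_1\ne\mathcal E_2$, the maps $(H,\gamma_a)$ and $(H,\gamma_1-\gamma_2)$ are submersions in $(Q,t,\varepsilon)$ there, and hence nearby.

By G3, for small $\varepsilon>0$ a small change of $t_1$ gives $\gamma_1=\gamma_2<\gamma_a$ for all $a\ge3$. For $\varepsilon>0$, these maps factor smoothly through the instance

$$
\xi^0=(M_{\theta_1},\ \theta_2-\theta_1,\ \dots,\ \theta_{n+1}-\theta_1).
$$

Their differentials on $\mathcal I_{n+1}$ are therefore surjective at $\xi^0$. ∎
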